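\documentclass[11pt]{scrartcl}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Proportional Lotteries over Contiguous Blocks of Indivisible Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how to divide indivisible items on a line into contiguous blocks for $n$ agents. Suksompong showed that, with additive utilities, every agent can be given her proportional share up to $\frac{n-1}{n}$ times her utility for her best item, and that this is tight. We show that the same guarantee can hold in every outcome of a lottery that is \emph{exactly} proportional in expectation. The result holds for all monotone subadditive utilities. Moreover, every outcome gives each agent her maximin share over contiguous partitions and is envy-free up to two items. With three or more agents, even additive ones, two items cannot be reduced to one, and envy-freeness in expectation is incompatible with envy-freeness up to any fixed number of items. Our main tool is a weighted version of Sperner's lemma for several labelings.
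\end{abstract}

\section{Introduction}

Suppose that several teams share a laboratory, and each team needs one uninterrupted run of days. Days cannot be split, so some team may have to receive less than a $1/n$ fraction of its utility for the whole period, where $n$ is the number of teams. In other words, a \emph{proportional} allocation may fail to exist. There are two standard remedies. One is to accept a small error. The other is to draw lots: giving the whole period to a random team is exactly proportional in expectation, although the realized outcome is very unfair. Can we have both remedies at once?

The first remedy is well understood. Suksompong \cite[Theorem~1]{Suk} proved that when items lie on a line and utilities are additive, there is an allocation into contiguous blocks in which every agent $i$ has utility at least
\begin{equation}\label{eq:suk}
\frac1n\cdot u_i(M)-\frac{n-1}{n}\cdot u_{i,\max}.
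\end{equation}
Here $u_i(M)$ is her utility for all items and $u_{i,\max}$ is her utility for her best item. The coefficient $\frac{n-1}{n}$ cannot be lowered. Contiguous allocations can also give every agent her contiguous maximin share (MMS) \cite{BCEIP}, and they can be envy-free up to two items (EF2) \cite{Bilo} or even up to one item (EF1) \cite{Iga}. These results concern a single allocation, and do not say whether an agent's shortfall in one fair allocation can be made up in another.

In this paper, we show that it can. For any number of agents with monotone subadditive utilities, there is a lottery over at most $n$ contiguous allocations such that
\begin{itemize}
\item before the draw (\emph{ex ante}), every agent $i$ has expected utility at least $\frac1n\cdot u_i(M)$;
\item after the draw (\emph{ex post}), the allocation meets the bound (\ref{eq:suk}), gives every agent her contiguous maximin share, and is EF2.
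\end{itemize}
Thus the error term in (\ref{eq:suk}) can be removed in expectation at no cost in the worst case. We also prove an analogous theorem for chores with additive costs.

We then show that the two obvious strengthenings are false for every $n\ge3$, already for additive utilities. First, EF2 cannot be replaced by EF1, even though contiguous EF1 allocations always exist. Second, if we ask for envy-freeness ex ante, then envy-freeness up to $k$ items cannot be guaranteed ex post for any fixed $k$. Both obstacles are caused by contiguity, since without it ex-ante envy-freeness and ex-post EF1 are compatible \cite{AFSV}. Table~\ref{table:summary} compares our results with earlier ones. Our positive results are existence theorems: unlike the proof of (\ref{eq:suk}) in \cite{Suk}, our proof does not give a polynomial-time algorithm.

\begin{table}
\begin{center}
\small
\begin{tabular}{|l||c||c|c|}
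\hline
 & Previous work & \multicolumn{2}{c|}{This work}\\ \hline
Ex-post guarantee & No lottery & Ex-ante proportional & Ex-ante envy-free\\ \hline\hline
Bound (\ref{eq:suk}) & Yes \cite{Suk} & Yes & Open for $n\ge3$\\ \hline
Contiguous MMS & Yes \cite{BCEIP} & Yes & No for $n\ge5$\\ \hline
EF$k$, fixed $k\ge2$ & Yes \cite{Bilo} & Yes & No for $n\ge3$\\ \hline
EF1 & Yes \cite{Iga} & No for $n\ge3$ & No for $n\ge3$\\ \hline
\end{tabular}
\caption{Guaranteed existence for contiguous allocations and additive utilities. One lottery achieves all three positive entries in the ex-ante proportional column, also for monotone subadditive utilities. For two additive agents, every combination is achievable.}
\label{table:summary}
\end{center}
\end{table}

\subsection{Related work}

Contiguity was first studied for a divisible cake, where proportional \cite{DS} and envy-free \cite{Str,Su} divisions into intervals always exist. For indivisible items, Bouveret et al.\ \cite{BCEIP} established the maximin share guarantee on paths and trees. Suksompong \cite{Suk} obtained (\ref{eq:suk}) together with an envy bound of $2u_{i,\max}$, and Bei et al.\ \cite{BILS} achieved a stronger relaxation of proportionality on paths. The work closest to ours in technique is that of Bil\`o et al.\ \cite{Bilo}, who used Sperner's lemma to find a contiguous allocation that is both EF2 and MMS. We borrow their idea of knives that may cover an item. Igarashi \cite{Iga} improved EF2 to EF1 for any number of agents, and the corresponding result for chores appears in \cite{BLV,SL}. Kawase et al.\ \cite{KRS} showed that finding a contiguous EF$k$ allocation is PPAD-complete for additive utilities and every fixed $k\ge 1$.

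Combining ex-ante and ex-post guarantees is known as \emph{best-of-both-worlds} fairness. For additive utilities and unrestricted bundles, Aziz et al.\ \cite{AFSV} combined ex-ante envy-freeness with EF1, and Babaioff et al.\ \cite{BEF} combined ex-ante proportionality with half of the unrestricted maximin share. Feldman et al.\ \cite{FMNP} and Feige \cite{Fei} obtained approximate guarantees for subadditive utilities. The lotteries in these papers need not have contiguous outcomes.

Finally, Bapat \cite{Bap} extended Sperner's lemma to $n$ labelings, and Meunier and Su \cite{MS} gave further versions with several labelings. Our Proposition~\ref{prop:sperner} differs from these in that it controls the total weight of the vertices it selects.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a nonempty set $M=\{1,\dots,m\}$ of items, numbered from left to right. Agent $i$ has a utility function $u_i$ on subsets of $M$. We assume that $u_i(\emptyset)=0$ and that $u_i$ is \emph{monotone}, i.e., $u_i(S)\le u_i(T)$ for $S\subseteq T$. The function is \emph{subadditive} if $u_i(S\cup T)\le u_i(S)+u_i(T)$ for all $S,T$, and \emph{additive} if equality holds for disjoint sets. We write $u_{i,\max}=\max_{a\in M}u_i(\{a\})$ and $u_{\max}=\max_iu_{i,\max}$.

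A \emph{contiguous partition} is given by integer \emph{cuts} $0=t_0\le t_1\le\dots\le t_n=m$. Its \emph{blocks} are the possibly empty sets $A_j=\{t_{j-1}+1,\dots,t_j\}$. A \emph{contiguous allocation} $(M_1,\dots,M_n)$ assigns these $n$ blocks bijectively to the agents. A \emph{lottery} always means a probability distribution over contiguous allocations.

\begin{definition}
A lottery is \emph{ex-ante proportional} if $\mathbb E[u_i(M_i)]\ge\frac1nu_i(M)$ for all $i$, and \emph{ex-ante envy-free} if $\mathbb E[u_i(M_i)]\ge\mathbb E[u_i(M_j)]$ for all $i,j$. It has a property \emph{ex post} if every allocation in its support has that property.
\end{definition}

For additive utilities, ex-ante envy-freeness implies ex-ante proportionality, and the two notions coincide when $n=2$.

\begin{definition}
The \emph{contiguous maximin share} of agent $i$ is the maximum of $\min_ju_i(A_j)$ over all contiguous partitions. An allocation is \emph{MMS} if every agent has utility at least her contiguous maximin share.
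\end{definition}

\begin{definition}
An allocation is \emph{$\epsilon$-envy-free} if $u_i(M_i)\ge u_i(M_j)-\epsilon$ for all $i,j$. It is \emph{EF$k$} if for all $i,j$ there is a set $S$ of at most $k$ items with $u_i(M_i)\ge u_i(M_j\setminus S)$.
\end{definition}

Our ex-post guarantees for goods all come from one property, which is implicit in \cite{Bilo}: envy disappears once we hide one item next to each cut.

\begin{definition}
A contiguous allocation with cuts $t_0,\dots,t_n$ is \emph{envy-free up to the cuts} if there are items $h_j\in\{t_j,t_j+1\}\cap M$ for $j=1,\dots,n-1$ such that the set $H=\{h_1,\dots,h_{n-1}\}$ satisfies $u_i(M_i)\ge u_i(M_j\setminus H)$ for all $i,j\in N$.
\end{definition}

\begin{proposition}\label{prop:implications}
An allocation that is envy-free up to the cuts is MMS and EF2, and it is EF1 if $n=2$. If utilities are subadditive, it also gives each agent $i$ utility at least (\ref{eq:suk}) and envy at most $2u_{i,\max}$.
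\end{proposition}

\begin{proof}
Take a partition that attains the contiguous maximin share of agent $i$. Since $|H|\le n-1$, one of its blocks $I$ is disjoint from $H$. Then $I$ does not contain both $t_j$ and $t_j+1$ for any $j$, so $I\subseteq M_{j'}\setminus H$ for some $j'$. Hence $u_i(M_i)\ge u_i(I)$, and the allocation is MMS.

Each item of $H$ is the first or last item of its bundle, so $|M_j\cap H|\le\min\{2,n-1\}$. This gives the claims about envy. Finally, subadditivity yields
\[
u_i(M)\le\sum_{j\in N}u_i(M_j\setminus H)+\sum_{h\in H}u_i(\{h\})\le n\cdot u_i(M_i)+(n-1)\cdot u_{i,\max}.\qedhere
\]
\end{proof}

\section{Proportionality}

This section is devoted to our main result.

\begin{theorem}\label{thm:main}
For any number of agents with monotone subadditive utilities, there is a lottery over at most $n$ contiguous allocations that is ex-ante proportional and ex-post envy-free up to the cuts. In particular, every allocation in its support is MMS and EF2, and satisfies
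\[
u_i(M_i)\ge\frac1n\cdot u_i(M)-\frac{n-1}{n}\cdot u_{i,\max}\qquad\text{for all }i\in N.
\]
\end{theorem}

A natural first attempt is to divide the items as if they were a cake and then round at random. The following example shows that this does not suffice.

\begin{example}
Two additive agents both value the first of two items at $2$ and the second at $3$. In a contiguous proportional division of the corresponding cake, one agent gets the first item and a sixth of the second. Any lottery with these marginals leaves the other agent with nothing with probability $1/6$. However, the bound (\ref{eq:suk}) equals $1$ and her contiguous maximin share equals $2$.
\end{example}

Instead, we will show that for any weighting of the agents, some allocation that is envy-free up to the cuts is proportional on weighted average. The lottery then comes from the minimax theorem. To find the allocation we need a version of Sperner's lemma that keeps track of weights.

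Let $\Delta$ be an $(n-1)$-dimensional simplex with a triangulation. We identify each simplex of the triangulation with its set of vertices, and call it a \emph{cell} if it has $n$ vertices. A \emph{Sperner labeling} gives each vertex $v$ a label $j\in\{1,\dots,n\}$ such that the $j$th barycentric coordinate of $v$ in $\Delta$ is positive.

\begin{proposition}\label{prop:sperner}
For each $i\in N$, let $\ell_i$ be a Sperner labeling and let $w_i$ be a real function on the vertices with $\sum_{v\in\tau}w_i(v)\ge0$ for every cell $\tau$. Then there are vertices $v_1,\dots,v_n$ of a common cell, not necessarily distinct, such that the labels $\ell_1(v_1),\dots,\ell_n(v_n)$ are distinct and $\sum_{i\in N}w_i(v_i)\ge0$.
\end{proposition}

We use one standard fact (see \cite{Bjo}). Suppose that the maximal faces of a simplicial complex all have $k\ge2$ elements, and that they can be ordered so that whenever $F'$ precedes $F$, there is an element $e\in F\setminus F'$ for which $F\setminus\{e\}$ is contained in a maximal face preceding $F$. Such an order is called a \emph{shelling}. Then the reduced homology of the complex vanishes in all dimensions below $k-1$. All chains below have coefficients in $\mathbb Z_2$.

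\begin{proof}
Let $\rho$ be a simplex of the triangulation with $k$ vertices, where $0\le k\le n$, and write $w_i(\rho)=\sum_{v\in\rho}w_i(v)$. An \emph{assignment on $\rho$} is a set $F\subseteq N\times\rho$ of $k$ pairs whose agents are distinct; vertices may repeat. Let $N(F)$ be its set of agents. Its \emph{score} is
\[
s_\rho(F)=\sum_{(i,v)\in F}w_i(v)-\frac1{n-k}\sum_{i\notin N(F)}w_i(\rho),
\]
where the second term is omitted when $k=n$. Call $F$ \emph{good} if $s_\rho(F)\ge0$, and let $X(\rho)$ be the simplicial complex of all subsets of good assignments on $\rho$. Give the pair $(i,v)$ the label $\ell_i(v)$. We have to find a good assignment on a cell that carries all $n$ labels.

\emph{Step 1: Every $\rho$ has a good assignment, and $X(\rho)\subseteq X(\rho')$ whenever $\rho\subseteq\rho'$.}
Let $\rho'=\rho\cup\{v\}$ be a simplex with $k+1$ vertices, and let $F$ be a good assignment on $\rho$. Form $F'=F\cup\{(i^*,v)\}$, where $i^*$ is chosen uniformly from the $n-k$ agents outside $N(F)$. If $k+1<n$, the expected contribution of an agent $i\notin N(F)$ to $s_{\rho'}(F')$ is
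\[
\frac1{n-k}\cdot w_i(v)-\frac{n-k-1}{n-k}\cdot\frac{w_i(\rho)+w_i(v)}{n-k-1}=-\frac{w_i(\rho)}{n-k},
\]
which is her contribution to $s_\rho(F)$. If $k+1=n$, then $\rho'$ is a cell, and the only agent $i\notin N(F)$ contributes $w_i(v)\ge-w_i(\rho)$. In both cases some choice of $i^*$ makes $F'$ good. Hence $X(\rho)\subseteq X(\rho')$. The empty assignment on the empty simplex has score $0$, so adding vertices one at a time gives a good assignment on every simplex.

\emph{Step 2: If $k\ge2$, then $X(\rho)$ has a shelling.}\footnote{This step is an instance of the known idea of shelling a matroid complex by a linear function; see \cite{HS}. Step 3 is the standard acyclic carrier construction, and Step 4 is the usual parity proof of Sperner's lemma.}
Up to an additive constant, $s_\rho(F)$ equals $\sum_{e\in F}b(e)$, where $b(i,v)=w_i(v)+w_i(\rho)/(n-k)$ if $k<n$ and $b(i,v)=w_i(v)$ if $k=n$. Perturb $b$ slightly, so that distinct assignments have distinct sums and all strict inequalities between sums are preserved. Order the assignments by decreasing sum. The good assignments form an initial segment of this order.

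Suppose that $F$ is good and $F'$ precedes $F$. Define a bijection $f:F\setminus F'\to F'\setminus F$ by first matching pairs that have the same agent, and then matching the remaining pairs arbitrarily. Replacing any one $e\in F\setminus F'$ by $f(e)$ turns $F$ into another assignment, because the agent of $f(e)$ is either the agent of $e$ or lies outside $N(F)$. Since $F'$ has the larger sum, $b(f(e))>b(e)$ for some $e$. The resulting assignment precedes $F$, is therefore good, and contains $F\setminus\{e\}$.

\emph{Step 3: For each simplex $\rho$ there is a chain $\gamma(\rho)$ of good assignments on $\rho$ such that}
\begin{equation}\label{eq:chain}
\partial\gamma(\rho)=\sum_{v\in\rho}\gamma(\rho\setminus\{v\}).
\end{equation}
We work with augmented chains and use induction on $k=|\rho|$. Let $\gamma(\emptyset)$ be the empty face, and for $k=1$ let $\gamma(\rho)$ be any one good assignment. For $k\ge2$, the right-hand side of (\ref{eq:chain}) is a $(k-2)$-dimensional chain in $X(\rho)$ by Step 1. Its boundary is zero, since each $\gamma(\rho\setminus\{v,v'\})$ occurs in the boundary twice. By Step 2, it is the boundary of a $(k-1)$-dimensional chain of $X(\rho)$, which we take as $\gamma(\rho)$.

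\emph{Step 4: Counting labels.}
For $1\le k\le n$, let $\Delta_k$ be the face of $\Delta$ on which barycentric coordinates $k+1,\dots,n$ vanish. Let $\gamma_k$ be the sum of $\gamma(\rho)$ over all simplices $\rho$ in $\Delta_k$ with $k$ vertices. For a chain of $k$-element faces, let $\nu_k$ be the parity of the number of its faces whose set of labels is $\{1,\dots,k\}$. We have $\nu_1(\gamma_1)=1$.

Let $k\ge2$. All labels in $\gamma_k$ belong to $\{1,\dots,k\}$. A face of $\gamma_k$ that carries all $k$ labels has exactly one $(k-1)$-element subset labeled $\{1,\dots,k-1\}$, and any other face has zero or two. Hence $\nu_k(\gamma_k)=\nu_{k-1}(\partial\gamma_k)$. By (\ref{eq:chain}), $\partial\gamma_k$ is the sum of $\gamma(\rho)$ over the simplices $\rho$ with $k-1$ vertices on the boundary of $\Delta_k$, as the interior ones occur twice. If such a simplex is not in $\Delta_{k-1}$, then some coordinate $j<k$ vanishes on it, and label $j$ does not occur in $\gamma(\rho)$. It follows that $\nu_k(\gamma_k)=\nu_{k-1}(\gamma_{k-1})$.

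Therefore $\nu_n(\gamma_n)=1$, so some good assignment on a cell carries all $n$ labels.
\end{proof}

We now apply the proposition to items on a line. This step does not need subadditivity. Let
\[
p_i=\frac1n\cdot\min_{(A_1,\dots,A_n)}\sum_{j=1}^nu_i(A_j),
\]
where the minimum ranges over contiguous partitions. If $u_i$ is subadditive, then $p_i=\frac1nu_i(M)$.

\begin{theorem}\label{thm:weighted}
For any monotone utilities and any $\lambda_1,\dots,\lambda_n\ge0$, there is a contiguous allocation that is envy-free up to the cuts and satisfies $\sum_i\lambda_iu_i(M_i)\ge\sum_i\lambda_ip_i$.
\end{theorem}

\begin{proof}
Place item $a$ at position $2a-1$, and consider the simplex of knife positions
\[
\Delta=\{x\in\mathbb R^{n-1}:0\le x_1\le\dots\le x_{n-1}\le2m\}.
\]
With $x_0=0$ and $x_n=2m$, its barycentric coordinates are $(x_j-x_{j-1})/(2m)$ for $j=1,\dots,n$. A knife at an odd position \emph{covers} the item there.

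Divide $[0,2m]^{n-1}$ into cubes of side $2$ and take the barycentric subdivision; this is the ``Union Jack'' triangulation \cite{Todd}. Its vertices are the integer points. Each cell has the form $\{x^0,\dots,x^{n-1}\}$, where all coordinates of $x^0$ are even and $x^d$ is obtained from $x^{d-1}$ by changing one even coordinate by $\pm1$. Along this sequence, a difference $x_{j+1}-x_j$ starts at an even value and changes at most twice, each time by $\pm1$. It therefore cannot take both a positive and a negative value. Consequently, the cells contained in $\Delta$ triangulate $\Delta$.

For a vertex $x$ of this triangulation, let
\[
B_j(x)=\{a\in M:x_{j-1}<2a-1<x_j\}\qquad\text{and}\qquad\beta_i(x)=\max_ju_i(B_j(x)).
\]
Let $\ell_i(x)$ be an index $j$ that attains this maximum and has $x_{j-1}<x_j$. Such an index exists, because $B_j(x)$ is empty when $x_{j-1}=x_j$ and utilities are nonnegative. Thus $\ell_i$ is a Sperner labeling. Set $w_i(x)=\lambda_i(\beta_i(x)-p_i)$.

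Consider any cell $\{x^0,\dots,x^{n-1}\}$. The sets $A_j=B_j(x^0)$ form a contiguous partition with cuts $t_j=x^0_j/2$. Let $H_d$ be the set of items covered at $x^d$. Then $H_0\subseteq\dots\subseteq H_{n-1}$ and $|H_d|\le d$. No knife moves past an item, so
\begin{equation}\label{eq:cores}
B_j(x^d)=A_j\setminus H_d\qquad\text{for all }j\text{ and }d.
\end{equation}
At least one of the $d+1$ blocks that agent $i$ values most is disjoint from $H_d$. Hence $\beta_i(x^d)$ is at least the $(d+1)$st largest of the numbers $u_i(A_1),\dots,u_i(A_n)$. Summing over $d$, we get
\[
\sum_{d=0}^{n-1}\beta_i(x^d)\ge\sum_{j=1}^nu_i(A_j)\ge np_i.
\]
So $w_i$ has a nonnegative sum on every cell.

Proposition~\ref{prop:sperner} now gives a cell $\{x^0,\dots,x^{n-1}\}$ and indices $d_1,\dots,d_n$ such that the labels $j_i=\ell_i(x^{d_i})$ are distinct and $\sum_i\lambda_i\beta_i(x^{d_i})\ge\sum_i\lambda_ip_i$. Give agent $i$ the block $M_i=A_{j_i}$ of this cell. By (\ref{eq:cores}) and monotonicity,
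\[
u_i(M_i)\ge\beta_i(x^{d_i})\ge\beta_i(x^{n-1})=\max_ju_i(A_j\setminus H_{n-1}).
\]
The first inequality gives the weighted bound. At $x^{n-1}$, knife $j$ is at position $2t_j\pm1$ and covers item $t_j$ or $t_j+1$. The allocation is therefore envy-free up to the cuts, with $H=H_{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q\subseteq\mathbb R^n$ be the convex hull of the vectors $(u_i(M_i)-p_i)_{i\in N}$ of all allocations that are envy-free up to the cuts. By Theorem~\ref{thm:weighted}, for every probability vector $\lambda$ there is a point $z\in Q$ with $\lambda\cdot z\ge0$. By the minimax theorem, $Q$ contains a point whose coordinates are all nonnegative. Move this point in the direction $(1,\dots,1)$ as far as possible within $Q$. It then lies in a face of $Q$ of dimension at most $n-1$. By Carath\'eodory's theorem, it is a convex combination of at most $n$ vertices of $Q$, and this combination is the desired lottery. The remaining claims follow from Proposition~\ref{prop:implications}.
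\end{proof}

With a single item that every agent values positively, an ex-ante proportional lottery needs $n$ allocations, so the bound on the support is tight. For utilities that are only monotone, the same proof gives a lottery that is ex-post envy-free up to the cuts and has $\mathbb E[u_i(M_i)]\ge p_i$. Here $p_i$ cannot be replaced by $\frac1nu_i(M)$: with two agents, two items and $u_i(S)=|S|^2$, every MMS allocation gives both agents utility $1$, whereas $\frac12u_i(M)=2$.

Finding even one allocation in the support of the lottery is PPAD-hard, because that allocation is EF2 \cite{KRS}. Suppose instead that we only require MMS and (\ref{eq:suk}) ex post, and that utilities are additive and rational. Then a lottery can be computed in time $2^{O(n)}$ times a polynomial in the input size. Indeed, form a directed graph on the pairs $(S,t)$ with $S\subseteq N$ and $0\le t\le m$. For $i\notin S$ and $t'\ge t$, add an arc from $(S,t)$ to $(S\cup\{i\},t')$ if the block $\{t+1,\dots,t'\}$ meets both requirements of agent $i$; her contiguous maximin share is computable in polynomial time \cite{BCEIP}. Unit flows from $(\emptyset,0)$ to $(N,m)$ decompose into lotteries, and ex-ante proportionality adds $n$ linear constraints. Theorem~\ref{thm:main} shows that this linear program is feasible.

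The method also applies to chores. Suppose that agent $i$ has a nonnegative additive cost function $c_i$, and let $c_{i,\max}$ be her largest cost for an item. Her \emph{contiguous minimax share} is the minimum of $\max_jc_i(A_j)$ over all contiguous partitions.

\begin{theorem}\label{thm:chores}
For any number of agents with nonnegative additive costs, there is a lottery with $\mathbb E[c_i(M_i)]\le\frac1nc_i(M)$ for all $i$ such that, in every allocation in its support, $c_i(M_i)$ is at most the contiguous minimax share of agent $i$, at most $\frac1nc_i(M)+\frac{n-1}{n}c_{i,\max}$, and at most $c_i(M_j)+2c_{i,\max}$ for all $j$.
\end{theorem}

\begin{proof}
We modify the proof of Theorem~\ref{thm:weighted}. Keep $x_0=0$ and $x_n=2m$, but use the simplex defined by $x_j\ge x_{j-1}-2$ for $j=1,\dots,n$. The translation $x_j\mapsto x_j+2j$ maps it to the earlier simplex for $m+n$ items, so it is triangulated by cells of the same form. For a vertex $x$, define the contiguous sets
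\[
C_j(x)=\{a\in M:\max\{x_0,\dots,x_{j-1}\}\le2a-1\le x_j\},
\]
and let $\beta_i(x)=\min_jc_i(C_j(x))$. Agent $i$ picks an index $j$ attaining this minimum and labels $x$ with $j+1$, where $n+1$ is read as $1$.\footnote{This cyclic shift is a familiar device in rent division; see \cite{FHM}.} If $x$ is on the boundary of the simplex, she picks $j$ so that barycentric coordinate $j$ is zero and coordinate $j+1$ is positive. This is allowed because $C_j(x)$ is then empty. We obtain Sperner labelings, and distinct labels correspond to distinct picks.

In a cell, the sets $A_j=C_j(x^0)$ form a contiguous partition. We have $C_j(x^{d-1})\subseteq C_j(x^d)$, since changing an even number by one preserves its weak inequalities with odd numbers. An item $a$ lies in at most one set $C_j(x)$ with $x_j>2a-1$, and any other set containing it has $x_j=2a-1$. Hence $\sum_j|C_j(x^d)\setminus A_j|\le d$. It follows that $\beta_i(x^d)$ is at most the $(d+1)$st smallest of the costs $c_i(A_j)$, so the weights $w_i(x)=\lambda_i(\frac1nc_i(M)-\beta_i(x))$ have a nonnegative sum on every cell. As before, Proposition~\ref{prop:sperner} and the minimax theorem give a lottery with the required expected costs, each outcome of which comes from a cell and satisfies $c_i(M_i)\le\min_jc_i(C_j(x^{n-1}))$.

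Write $C_j=C_j(x^{n-1})$. Any two of these sets share at most one item. A partition attaining agent $i$'s minimax share separates at most $n-1$ pairs of adjacent items, so some $C_j$ contains none of these pairs and lies within one block of that partition. This gives the first bound. The second follows from $\sum_jc_i(C_j)\le c_i(M)+(n-1)c_{i,\max}$. For the third, an item of $C_j\setminus A_j$ must satisfy one of the two inequalities defining $C_j$ with equality, so there are at most two such items.
\end{proof}

\section{Envy-freeness}

We return to goods and ask whether the guarantees of Theorem~\ref{thm:main} on envy can be strengthened. All utilities in this section are additive. For two agents, Theorem~\ref{thm:main} and Proposition~\ref{prop:implications} already give every combination in Table~\ref{table:summary}.

\begin{corollary}
For two agents with additive utilities, there is a lottery that is ex-ante envy-free and whose outcomes are all EF1 and MMS and meet the bound (\ref{eq:suk}).
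\end{corollary}

With more agents, Theorem~\ref{thm:main} gives EF2 and $2u_{\max}$-envy-freeness ex post. We show next that EF2 is the best possible among the notions EF$k$.

\begin{theorem}\label{thm:noEF1}
For every $n\ge3$ and $\alpha<\frac32$, there is an instance with additive utilities in which no ex-ante proportional lottery is ex-post $\alpha u_{\max}$-envy-free. In particular, ex-ante proportionality and ex-post EF1 cannot always be achieved together.
\end{theorem}

\begin{proof}
Choose $\delta\in(0,\frac12)$ with $\alpha<\frac32-\delta$. Agents $1,\dots,n-1$ have utility function $u$, and agent $n$ has utility function $v$. The line consists of the following segments, from left to right, with the total utilities shown.
\[
\begin{array}{c|ccccccc}
 & A & g & B & Y & h & Z & C\\ \hline
u & 4(n-2) & 1 & 3+\delta & 0 & 1/2 & 0 & 7/2+\delta\\
v & 0 & 1 & 0 & 2n & 1 & 2n+1/2 & 0
\end{array}
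\]
Here $g$ and $h$ are single items, and $A$ consists of $4(n-2)$ items of $u$-utility $1$. The other segments are split arbitrarily into items of utility at most $1$. Thus $u_{\max}=1$, $u(M)=4n+2\delta$ and $v(M)=4n+\frac52$.

Consider a contiguous allocation in which all envy is less than $\frac32-\delta$. Every agent values some bundle above $4$, so her own utility exceeds $\frac52$. In particular, all bundles are nonempty and $M_n$ meets $Y\cup\{h\}\cup Z$. We also note the following.
\begin{itemize}
\item[($*$)] If $n-2$ bundles cover $A\cup\{g\}$, then each of the agents $1,\dots,n-1$ has utility greater than $\frac72+\delta$.
\end{itemize}
Indeed, one of those bundles contains at least five items of $u$-utility $1$.

We claim that $u(M_n)\ge4+\delta$. Suppose not. Then $g\notin M_n$, since otherwise $M_n$ would contain $\{g\}\cup B$. So $M_n$ lies to the right of $g$. The items from $Y$ onward have total $u$-utility $4+\delta<5$, so at most one bundle lies to the right of $M_n$.

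\emph{Case 1: One bundle $W$ lies to the right of $M_n$.} If $h\in W$, then $v(W)\ge2n+\frac32$ and $v(M_n)\le2n$, so agent $n$ has too much envy. Otherwise $W\subseteq Z\cup C$, and $u(W)\le\frac72+\delta$. The $n-2$ bundles to the left of $M_n$ cover $A\cup\{g\}$, contradicting ($*$).

\emph{Case 2: $M_n$ is the rightmost bundle.} Then $C\subseteq M_n$, and hence $h\notin M_n$ because $u(\{h\}\cup C)=4+\delta$. Thus $v(M_n)\le2n+\frac12$. Let $W$ be the bundle containing $h$. If $g\in W$, then $v(W)\ge2n+2$, so agent $n$ has too much envy. Otherwise $W\subseteq B\cup Y\cup\{h\}\cup Z$, and $u(W)\le\frac72+\delta$. The $n-2$ bundles other than $W$ and $M_n$ cover $A\cup\{g\}$, again contradicting ($*$).

This proves the claim. In every $\alpha u_{\max}$-envy-free contiguous allocation, the first $n-1$ agents therefore have total utility at most $4(n-1)+\delta$. Their proportional shares add up to $4(n-1)+\frac{2(n-1)}{n}\delta$, which is larger because $n\ge3$. The last statement of the theorem follows by taking $\alpha=1$, since EF1 allocations are $u_{\max}$-envy-free.
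\end{proof}

We now consider envy-freeness ex ante. It is compatible with ex-post $2u_{\max}$-envy-freeness, by a randomized form of the rounding in \cite{Suk}. Spread item $a$ uniformly over $[a-1,a]$ and take an envy-free division of $[0,m]$ into intervals \cite{Str}. Draw one uniform $\theta\in(0,1)$, and give each item $a$ to the owner of the point $a-1+\theta$. Expected utilities are preserved. Agent $i$'s utility for the part to the left of any cut changes by an amount in $[-\theta u_{i,\max},(1-\theta)u_{i,\max}]$, so her utility for any piece changes by at most $u_{i,\max}$.

This bound says little when an agent's best item is far more valuable than the items in the bundle she envies. The next theorem shows that it cannot be turned into a bound on the number of items to be removed.

\begin{theorem}\label{thm:noEFk}
For every $n\ge3$ and $k\ge1$, there is an instance with additive utilities in which no ex-ante envy-free lottery is ex-post EF$k$.
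\end{theorem}

\begin{proof}
Let $s=nk+1$ and $L=n(s+k+1)+1$. The line consists of $T,Z,g,Y,R$ in this order, where $g$ is a single item, $|T|=L$, $|Z|=|Y|=s$, and $|R|=L-k-1$. The nonzero utilities are as follows.
\begin{itemize}
\item Agent $1$ values each item of $T\cup R$ at $1$, and $g$ at $L$.
\item Agent $2$ values each item of $Y$ at $1$, and $g$ at $L$.
\item Agents $3,\dots,n$ value each item of $Z$ at $1$.
\end{itemize}

Consider a contiguous EF$k$ allocation. Some bundle contains at least $k+1$ items of $Z$, so each of the agents $3,\dots,n$ must own an item of $Z$. Likewise, agent $2$ owns an item of $\{g\}\cup Y$. Agent $1$ owns an item of $T\cup\{g\}$: otherwise the owner of the first item would own all of $T$, while agent $1$ would have utility at most $L-k-1$. By contiguity, it follows that $R\subseteq M_2$. Moreover, $M_1$ cannot meet both $T$ and $\{g\}$, since agent $3$ owns an item between them. Hence $u_1(M_1)\le L$.

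Suppose that a lottery over such allocations is ex-ante envy-free, and let $q$ be the probability that agent $2$ gets $g$. Since agent $1$ does not envy agent $2$, we have $L\ge(L-k-1)+qL$, so $qL\le k+1$. The expected utility of agent $2$ is then at most $k+1+s<L/n$. This is below her proportional share, a contradiction.
\end{proof}

A similar construction rules out the maximin share guarantee.

\begin{theorem}\label{thm:noMMS}
For every $n\ge5$, there is an instance with additive utilities in which no ex-ante envy-free lottery is ex-post MMS.
\end{theorem}

\begin{proof}
The line consists of $T_3,Z_3,T_4,Z_4,\dots,T_n,Z_n,g,Y,r$ in this order, where $g$ and $r$ are single items, $|T_j|=n-1$, and $|Z_j|=|Y|=n$. The nonzero utilities are as follows.
\begin{itemize}
\item Agent $1$ values each item of each $T_j$ at $1$, $g$ at $n-2$, and $r$ at $n-\frac94$.
\item Agent $2$ values each item of $Y$ at $1$, and $g$ at $21n$.
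\item Agent $j\ge3$ values each item of $Z_j$ at $1$.
\end{itemize}
All contiguous maximin shares are positive. That of agent $1$ is at least $n-2$, because the items to the left of $g$ can be split into $n-1$ blocks that she values at $n-2$ each.

In a contiguous MMS allocation, agent $j\ge3$ therefore owns an item of $Z_j$, agent $2$ owns an item of $\{g\}\cup Y$, and agent $1$ owns $g$ or an item of some $T_j$. By contiguity, $r\in M_2$, the owner of $g$ is agent $1$, $2$ or $n$, and $M_1$ meets only one of the sets $T_3,\dots,T_n,\{g\}$. Thus $u_1(M_1)-u_1(M_2)$ is at most $\frac14$ if agent $1$ owns $g$, at most $\frac54$ if agent $n$ owns $g$, and at most $\frac54-(n-2)\le-\frac74$ if agent $2$ owns $g$.

Suppose that a lottery over such allocations is ex-ante envy-free, and let $q_j$ be the probability that agent $j$ gets $g$. Since agent $1$ does not envy agent $2$, we have $7q_2\le q_1+5q_n$. Since agent $2$ envies nobody, we have $21nq_j\le21nq_2+n$, that is, $q_j\le q_2+\frac1{21}$ for all $j$. These inequalities give $q_2\le\frac6{21}$, and hence $1=q_1+q_2+q_n\le\frac{20}{21}$, a contradiction.
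\end{proof}

\section{Conclusion and Future Work}

We have shown that, for monotone subadditive utilities, a lottery over contiguous allocations can be exactly proportional in expectation while every outcome keeps the optimal additive approximation of proportionality, the contiguous maximin share guarantee, and EF2. With at least three agents, EF2 cannot be improved to EF1, and ex-ante proportionality cannot be improved to ex-ante envy-freeness.

Several questions remain open, even for additive utilities.
\begin{itemize}
\item Can an ex-ante proportional lottery whose outcomes are MMS, or merely meet the bound (\ref{eq:suk}), be computed in polynomial time?
\item For $n\ge3$, what is the smallest $\alpha$ for which ex-ante proportionality is always compatible with ex-post $\alpha u_{\max}$-envy-freeness? Theorems~\ref{thm:main} and~\ref{thm:noEF1} place it between $\frac32$ and $2$.
\item Is ex-ante envy-freeness compatible with the bound (\ref{eq:suk}) for $n\ge3$, or with MMS for $n\in\{3,4\}$?
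\item Connected maximin share allocations exist on all trees \cite{BCEIP}. Can they always be combined into an ex-ante proportional lottery?
\end{itemize}

\end{document}
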